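\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\hyp}{{}_2F_1}

\title{\bf Sharp Zero-Inflation Thresholds for Nonrandomized Monotone Residuals in Semicontinuous Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang (2024) gave a residual for semicontinuous outcomes that uses no random noise, increases with the outcome, and is uniform under the true model. We ask how far such a residual can also be freed of patterns in the covariates. We work at the population level and assume that the probability of zero is continuously distributed across subjects. Yang's residual then always has a trend. For every $k$, we construct a nonrandomized, monotone, uniform residual whose first $k$ conditional moments are constant, provided that the probability of zero never exceeds $\lambda_k=1/\lfloor (k+2)^2/4\rfloor$. No such residual exists if that probability stays above a larger constant. None exists either if the overall zero proportion exceeds $\xi_k$, the smallest node of a Gauss or Radau quadrature rule, and every smaller proportion is attained in some two-part model. Thus a constant mean is impossible with more than one half zeros, and a constant mean and variance with more than one third. We also give two sharp lower bounds on the size of the unavoidable trend.
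\end{abstract}

\section{Introduction}\label{sec:intro}

Insurance losses, medical spending and rainfall are often exactly zero and otherwise vary continuously. Regression models for such semicontinuous outcomes, for instance the two-part model \citep{duan}, are checked with residuals in two ways. A QQ plot compares the pooled residuals with a reference distribution. Plots against covariates or fitted values then show whether the location, spread or shape of the residuals changes from one subject to another. For a continuous outcome, the probability integral transform serves both purposes, because under the true model it is uniform and independent of the covariates \citep[cf.][]{cox}.

A point mass at zero separates the two purposes. Randomized quantile residuals \citep{dunn} recover both properties by adding simulated noise, as surrogate residuals do for ordinal data \citep{liu}, but the plots then depend on the simulation. The probability-scale residual \citep{shepherd} needs no noise and has a constant conditional mean, but it is not uniform when the outcome has an atom. The nonrandomized transform of \citet{czado} assigns a distribution, rather than a number, to each observation.

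\citet{yanga} showed that uniformity can be had without noise, by applying a second probability integral transform that exploits the variation in the covariates. \citet{yangb} treats discrete outcomes in a related way and supplies a separate device, the ordered curve, for the mean structure. These tools, together with later goodness-of-fit tests, are implemented by \citet{assessor}. A nonrandomized uniform residual cannot be independent of the covariates, since its conditional distribution has an atom and its marginal distribution has none. Independence, however, is more than an analyst usually inspects. A smoother through a residual plot estimates a conditional mean, and a check of spread involves one more moment. We know of no earlier work that determines how many of these moments can be held constant for semicontinuous outcomes.

In this article, we find two sharp thresholds for each number $k$ of moments, among residuals that are uniform and monotone in the outcome. One concerns the individual probabilities of zero and the other their average. The impossibility statements use the polynomial method behind the Chebyshev--Markov--Stieltjes inequalities \citep{karlin}. The main work is to show that the resulting constants can be reached. For this we write the uniform distribution as a mixture of positive quadrature rules of degree $k$, each with a large weight at its smallest node.

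Unbiased random quadrature rules go back to \citet{hammersley}; see also \citet{haber} and \citet{siegel}. The nodes we use are zeros of Jacobi polynomials, and the identity they satisfy belongs to the classical theory of Markov's moment problem \citep{krein} and of Pad\'e approximation to the binomial function. We do not claim that identity as new. Our bound on the first weight rests on a Jacobi analogue of a monotonicity property of the first Bessel zero \citep[cf.][]{ismail}.

Section \ref{sec:main} defines the class of residuals and states the results. Section \ref{sec:ex} works out low orders, and Section \ref{sec:meps} evaluates the bounds at the zero proportion of Yang's medical expenditure data. Section \ref{sec:con} concludes. All proofs are in the appendix.

\section{Residuals with Constant Conditional Moments}\label{sec:main}

Let $Y\ge0$ have conditional distribution function
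\[
F(y|\x)=p_0(\x)+\{1-p_0(\x)\}G(y|\x),\qquad y\geq 0,
\]
given $\X=\x$. Write $P=p_0(\X)$, let $K$ be its distribution function, and let $\bar p=\E P=\Pr(Y=0)$. The following assumption is in force throughout.

\begin{assumption}\label{as}
Each $G(\cdot|\x)$ is a continuous distribution function with $G(0|\x)=0$. Moreover, $0<P<1$ and $K$ is continuous.
\end{assumption}

Continuity of $K$ is weaker than the bounded density assumed by \citet{yanga}. It makes $V=K(P)$ uniform on $(0,1)$.

We call $R=r(\X,Y)$ a \emph{monotone uniform residual} if $r$ is measurable with values in $[0,1]$, each $r(\x,\cdot)$ is nondecreasing, and $R$ is uniform on $(0,1)$. The function $r$ may depend on the model and on the distribution of $\X$ in any way, and it need not be smooth. The residual is \emph{strict} if $r(\x,y)=\phi\{\x,F(y|\x)\}$ with $\phi(\x,\cdot)$ strictly increasing on $[p_0(\x),1]$ for almost every $\x$. Given $\X$, a strict residual determines $Y$ almost surely. The population version of Yang's residual,
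\begin{equation}\label{eq:yang}
R^{\mathrm Y}=H\{F(Y|\X)\},\qquad H(s)=sK(s),
\end{equation}
is a strict monotone uniform residual.

A monotone uniform residual is \emph{$k$-flat} if its first $k$ conditional moments do not depend on $\X$, that is,
\[
\E(R^j|\X)=\frac1{j+1}\quad\text{almost surely},\qquad j=1,\dots,k.
\]
So $k=1$ requires a constant mean, $k=2$ also a constant variance, and $k=3$ also a constant skewness.

To see the obstacle, consider $A=r(\X,0)$, the residual that a subject would receive if the outcome were zero. We have $R\ge A$, with equality when $Y=0$. Uniformity therefore gives, for Borel sets $B\subset[0,1]$ of Lebesgue measure $|B|$ and for $t\in(0,1)$,
\begin{equation}\label{eq:basic}
\E\{P\,1(A\in B)\}\le |B|,\qquad \Pr(A\le t)\ge t .
\end{equation}
The first inequality shows that $A$ has no atoms. The second shows that some subjects must place all of their mass $P$ very close to zero. Flatness limits how heavy such an atom can be.

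\subsection{Sharp Thresholds}

For $k\ge1$, put
\[
m=\lfloor k/2\rfloor+1,\qquad \ell=\lceil k/2\rceil+1,\qquad \kappa=\ell-m\in\{0,1\},
\]
and define
\[
\lambda_k=\frac1{m\ell}=\frac1{\lfloor (k+2)^2/4\rfloor}.
\]
Let $\xi_k$ be the smallest zero of the orthogonal polynomial of degree $\ell-1$ for the weight $(1-t)^{1-\kappa}$ on $[0,1]$. It is the smallest node of the Gauss--Legendre rule of degree $k$ when $k$ is odd, and of the Radau rule of degree $k$ with a node at $1$ when $k$ is even. Table \ref{tab} lists the first values. As $k\to\infty$, we have $k^2\lambda_k\to4$ and $k^2\xi_k\to j_0^2\approx5.78$, where $j_0$ is the first positive zero of the Bessel function $J_0$ \citep[Section 8.1]{szego}.

\begin{table}[ht]\centering
\caption{Thresholds for the existence of $k$-flat residuals.}\label{tab}
\medskip
\begin{tabular}{lcccccc}\toprule
$k$&1&2&3&4&5&6\\\midrule
Individual probability of zero, $\lambda_k$&$1/2$&$1/4$&$1/6$&$1/9$&$1/12$&$1/16$\\
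Overall zero proportion, $\xi_k$&$1/2$&$1/3$&$0.211$&$0.155$&$0.113$&$0.089$\\\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{th:main}
Under Assumption \ref{as}, the following hold for every $k\ge1$.
\begin{enumerate}
\item[(a)] If a $k$-flat monotone uniform residual exists, then
\[
\operatorname{ess\,inf}P\le\lambda_k\qquad\text{and}\qquad \bar p\le\xi_k .
\]
\item[(b)] If $P\le\lambda_k$ almost surely, then such a residual exists. If $P<\lambda_k$ almost surely, it can be chosen strict.
\item[(c)] For every $p\in(0,\xi_k)$, there is a two-part model with $\bar p=p$ that has a strict $k$-flat monotone uniform residual. Its zero part is logistic, and $P$ has a bounded density.
\end{enumerate}
\end{theorem}

Parts (b) and (c) show that neither constant in (a) can be lowered. Part (a) shows that the constant in (b) cannot be raised.

The first residual in (b) is explicit. For $0<\tau<1$, consider the hypergeometric polynomials
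\begin{equation}\label{eq:CD}
C_\tau(t)=\hyp(-m,\ell;\tau;t),\qquad D_\tau(t)=\hyp(1-\ell,m+1;2-\tau;t).
\end{equation}
Denote their zeros by $a_1(\tau)<\dots<a_m(\tau)$ and $b_1(\tau)<\dots<b_{\ell-1}(\tau)$. Weight each of these $k+1$ points by the speed at which it moves with $\tau$:
\begin{equation}\label{eq:nu}
\nu_\tau=\sum_{i=1}^m a_i'(\tau)\,\delta_{a_i(\tau)}-\sum_{i=1}^{\ell-1}b_i'(\tau)\,\delta_{b_i(\tau)}.
\end{equation}
We prove that $\nu_\tau$ is a probability distribution with the same first $k$ moments as the uniform distribution, that its average over $\tau$ is uniform, and that its smallest point has mass at least $\lambda_k$. With $Q_\tau$ the quantile function of $\nu_\tau$, the residual is
\begin{equation}\label{eq:res}
R=Q_V\{F(Y|\X)\}.
\end{equation}
Like \eqref{eq:yang}, it uses only $F(Y|\X)$ and the probabilities of zero. It is a step function of the outcome. The strict version is obtained by a smoothing that preserves both uniformity and the moments exactly.

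Residuals are often displayed on the normal scale. There the second moment cannot be stabilized even when zeros are rare.

\begin{proposition}\label{pr:normal}
If $P$ is bounded away from zero, then $\E[\{\Phi^{-1}(R)\}^2|\X]$ is essentially unbounded for every monotone uniform residual $R$, where $\Phi$ is the standard normal distribution function.
\end{proposition}

This applies, for example, to every logistic zero part with bounded covariates.

\subsection{Size of the Unavoidable Trend}

Let $\rho_S$ denote Spearman's correlation, and let $P_1,P_2,P_3$ be independent copies of $P$. The next result identifies a plot in which the trend appears, namely that of $R$ against the covariate index $A=r(\X,0)$. For Yang's residual $A=H(P)$, which orders the subjects by their probability of zero.

\begin{theorem}\label{th:rho}
Under Assumption \ref{as}, the following hold.
\begin{enumerate}
\item[(a)] The mean $\E(R^{\mathrm Y}|\X)$ is almost surely a strictly increasing function of $P$, and
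\[
\rho_S(R^{\mathrm Y},P)=\E\{\max(P_1,P_2,P_3)^2\}\ge\bar p^{\,2}.
\]
\item[(b)] Every monotone uniform residual satisfies
\[
\rho_S(R,A)\ge 2\,\E\{\min(P_1,P_2,P_3)\}-1 .
\]
In every model, equality holds for a residual whose $A$ is strictly increasing in $P$, and strict residuals come arbitrarily close to equality.
\end{enumerate}
\end{theorem}

When $P$ is concentrated near $p>1/2$, Yang's residual has correlation close to $p^2$, and the best possible value is close to $2p-1$. The room for improvement is therefore about $(1-p)^2$.

The bound in (b) depends on the whole distribution of $P$. There is also a sharp bound in terms of $\bar p$ alone, for the share of the residual variance explained by the covariates.

\begin{theorem}\label{th:eta}
Suppose that Assumption \ref{as} holds and $\bar p>1/2$. Put $d=1-\sqrt{2(1-\bar p)}$. Every monotone uniform residual satisfies
\[
\frac{\mathrm{Var}\{\E(R|\X)\}}{\mathrm{Var}(R)}\ge 4d^3-3d^4 .
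\]
The right side is the infimum of the left side over all models with zero proportion $\bar p$ and all their monotone uniform residuals.
\end{theorem}

\subsection{Estimated Parameters}

The lower bounds apply to the limit of any fitted residual that converges to a monotone uniform residual, as Yang's does under the conditions of \citet[Theorem 2.1]{yanga}. In the other direction, \eqref{eq:res} has a consistent sample version. Given independent copies $(\X_i,Y_i)$, $i=1,\dots,n$, and estimates $\hat p_0$ and $\hat F$, put
\[
\hat V_i=\frac1{n+1}\sum_{j=1}^n1\{\hat p_0(\X_j)\le\hat p_0(\X_i)\},\qquad \hat r_i=Q_{\hat V_i}\{\hat F(Y_i|\X_i)\}.
\]

\begin{proposition}\label{pr:fit}
Suppose that Assumption \ref{as} holds and $P<\lambda_k$ almost surely. Suppose that the estimates are symmetric in the observations, and that $\hat p_0(\X_1)\to p_0(\X_1)$ and $\hat F(Y_1|\X_1)\to F(Y_1|\X_1)$ in probability. Then $\hat r_1$ converges in probability to the residual \eqref{eq:res} of $(\X_1,Y_1)$.
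\end{proposition}

\section{Examples}\label{sec:ex}

\subsection{Constant Mean and Variance}

For $k=1$, the distribution $\nu_\tau$ puts mass $1/2$ at each of $\tau/2$ and $1-\tau/2$. This is the antithetic pair of \citet{hammersley}.

For $k=2$, let $\Delta=\{(1+\tau)(2-\tau)/2\}^{1/2}$. The points of $\nu_\tau$ are
\[
\frac{1+\tau-\Delta}{3},\qquad \frac{2-\tau}{3},\qquad \frac{1+\tau+\Delta}{3},
\]
and their masses are
\[
\frac13-\frac{1-2\tau}{12\Delta},\qquad \frac13,\qquad \frac13+\frac{1-2\tau}{12\Delta}.
\]
Each of these distributions has mean $1/2$ and variance $1/12$. As $\tau$ runs over $(0,1)$, the three points sweep out the three thirds of the unit interval. The first mass has infimum $\lambda_2=1/4$ and average $\xi_2=1/3$. The same holds for every $k$: the two thresholds are the infimum and the average of the mass at the smallest point.

\subsection{Effect of the Zero Proportion}

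\citet{yanga} simulates two-part models with zero proportions of about $59\%$, $31\%$ and $19\%$. By Theorem \ref{th:main}(a), no monotone uniform residual in the first model has a constant mean. None in the second has constant mean, variance and skewness, and none in the third has four constant moments.

To illustrate Theorem \ref{th:rho}, let $P$ be uniform on $(0.3,0.5)$. Yang's residual has Spearman correlation $0.204$ with $P$, while Theorem \ref{th:main}(b) gives a strict residual with no trend at all. If instead $P$ is uniform on $(0.8,0.9)$, Yang's residual has correlation $0.766$, and every monotone uniform residual has $\rho_S(R,A)\ge0.65$.

\section{Medical Expenditure Data}\label{sec:meps}

In the Medical Expenditure Panel Survey sample analyzed by \citet{yanga}, $65.8\%$ of the office-based expenditures are zero. We use only this published figure. Consider any correctly specified model that satisfies Assumption \ref{as} with $\bar p=0.658$.

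By Theorem \ref{th:rho}(a), Yang's residual has Spearman correlation above $0.43$ with the probability of zero. A clear upward trend in that plot is thus expected under the true model. Redesigning the residual cannot remove all trend. Theorem \ref{th:eta} has $d\approx0.173$, and it implies that every monotone uniform residual has correlation above $0.13$ with the function $\E(R|\X)$ of the covariates.

\section{Conclusions}\label{sec:con}

Under Assumption \ref{as}, Yang's residual can be replaced by one with $k$ constant conditional moments whenever the probabilities of zero are at most $\lambda_k$. This cannot be done when they stay above a larger constant, or when their average exceeds $\xi_k$. With a majority of zeros, an analyst who wants a trend-free residual must accept noise, give up uniformity, or give up monotonicity.

Two limitations should be noted. If $P$ takes values on both sides of $\lambda_k$ and $\bar p\le\xi_k$, we give a sufficient condition for existence (Lemma \ref{le:smooth}) but no characterization. Also, our constructions establish what is possible under the true model. We have not studied their power against misspecification.

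\begin{thebibliography}{99}
\bibitem[Cox and Snell(1968)]{cox} Cox, D. R. and Snell, E. J. (1968). A general definition of residuals. \emph{J. R. Stat. Soc. B} 30, 248--275.
\bibitem[Czado et al.(2009)]{czado} Czado, C., Gneiting, T., and Held, L. (2009). Predictive model assessment for count data. \emph{Biometrics} 65, 1254--1261.
\bibitem[Davis and Rabinowitz(1984)]{davis} Davis, P. J. and Rabinowitz, P. (1984). \emph{Methods of Numerical Integration}, 2nd ed. Academic Press.
\bibitem[Duan et al.(1983)]{duan} Duan, N., Manning, W. G., Morris, C. N., and Newhouse, J. P. (1983). A comparison of alternative models for the demand for medical care. \emph{J. Bus. Econ. Stat.} 1, 115--126.
\bibitem[Dunn and Smyth(1996)]{dunn} Dunn, P. K. and Smyth, G. K. (1996). Randomized quantile residuals. \emph{J. Comput. Graph. Stat.} 5, 236--244.
\bibitem[Haber(1969)]{haber} Haber, S. (1969). Stochastic quadrature formulas. \emph{Math. Comp.} 23, 751--764.
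\bibitem[Hammersley and Morton(1956)]{hammersley} Hammersley, J. M. and Morton, K. W. (1956). A new Monte Carlo technique: antithetic variates. \emph{Proc. Cambridge Philos. Soc.} 52, 449--475.
\bibitem[Ismail and Muldoon(1988)]{ismail} Ismail, M. E. H. and Muldoon, M. E. (1988). On the variation with respect to a parameter of zeros of Bessel and $q$-Bessel functions. \emph{J. Math. Anal. Appl.} 135, 187--207.
\bibitem[Karlin and Studden(1966)]{karlin} Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems}. Interscience.
\bibitem[Krein and Nudel'man(1977)]{krein} Krein, M. G. and Nudel'man, A. A. (1977). \emph{The Markov Moment Problem and Extremal Problems}. American Mathematical Society.
\bibitem[Liu and Zhang(2018)]{liu} Liu, D. and Zhang, H. (2018). Residuals and diagnostics for ordinal regression models: a surrogate approach. \emph{J. Am. Stat. Assoc.} 113, 845--854.
\bibitem[Olver et al.(2010)]{nist} Olver, F. W. J., Lozier, D. W., Boisvert, R. F., and Clark, C. W., eds. (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.
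\bibitem[Shepherd et al.(2016)]{shepherd} Shepherd, B. E., Li, C., and Liu, Q. (2016). Probability-scale residuals for continuous, discrete, and censored data. \emph{Can. J. Stat.} 44, 463--479.
\bibitem[Siegel and O'Brien(1985)]{siegel} Siegel, A. F. and O'Brien, F. (1985). Unbiased Monte Carlo integration methods with exactness for low order polynomials. \emph{SIAM J. Sci. Stat. Comput.} 6, 169--181.
\bibitem[Szeg\H{o}(1975)]{szego} Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\bibitem[Yang(2024a)]{yanga} Yang, L. (2024a). Diagnostics for regression models with semicontinuous outcomes. \emph{Biometrics} 80, ujae007. arXiv:2401.06347.
\bibitem[Yang(2024b)]{yangb} Yang, L. (2024b). Double probability integral transform residuals for regression models with discrete outcomes. \emph{J. Comput. Graph. Stat.}, doi:10.1080/10618600.2024.2303336.
\bibitem[Yang and Lee(2026)]{assessor} Yang, L. and Lee, J. (2026). \emph{assessor: Assessment Tools for Regression Models with Discrete and Semicontinuous Outcomes}. R package version 1.3.2.
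\end{thebibliography}

\appendix
\section{Proofs}

We use the following classical facts.
\begin{enumerate}
\item[(F1)] For $\alpha,\beta>-1$, the polynomial $\hyp(-N,N+\alpha+\beta+1;\alpha+1;t)$ is the orthogonal polynomial of degree $N$ for the weight $t^\alpha(1-t)^\beta$ on $[0,1]$. Its zeros are simple and lie in $(0,1)$. By Markov's theorem, each zero has a positive derivative in $\alpha$ and a negative derivative in $\beta$ \citep[Sections 4.21 and 6.21]{szego}.
\item[(F2)] The equation $t(1-t)y''+\{c-(a+b+1)t\}y'-aby=0$ is solved by $\hyp(a,b;c;t)$ and, for noninteger $c$, by $t^{1-c}(1-t)^{c-a-b}\hyp(1-a,1-b;2-c;t)$. Euler's transformation is $\hyp(a,b;c;t)=(1-t)^{c-a-b}\hyp(c-a,c-b;c;t)$ \citep[Sections 15.8 and 15.10]{nist}.
\item[(F3)] On $[0,1]$, the Radau rule with a node at $0$ and $m-1$ interior nodes is exact to degree $2m-2$ and has weight $1/m^2$ at $0$. The Lobatto rule with nodes at $0$ and $1$ and $m-1$ interior nodes is exact to degree $2m-1$ and has weight $1/\{m(m+1)\}$ at $0$ \citep[Section 2.7]{davis}.
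\end{enumerate}

Theorem \ref{th:main} needs four lemmas. The first turns a family of distributions into a residual.

\begin{lemma}\label{le:q}
Let $\mu_\x$ be probability distributions on $[0,1]$, measurable in $\x$, whose mixture $\E\mu_\X$ is uniform. Suppose that the smallest point of the support of $\mu_\x$ has mass at least $p_0(\x)$. Let $Q_\x$ be the left-continuous quantile function of $\mu_\x$. Then $R=Q_\X\{F(Y|\X)\}$ is a monotone uniform residual with conditional distribution $\mu_\X$. It is strict if that mass equals $p_0(\x)$ and $\mu_\x$ has no other atom.
\end{lemma}

\begin{proof}
Given $\X$, the variable $F(Y|\X)$ is distributed as $\max(U,P)$ with $U$ uniform. Since $Q_\X$ is constant on $(0,P]$, we have $Q_\X\{\max(U,P)\}=Q_\X(U)$, which has distribution $\mu_\X$. Under the last condition, $\mu_\X[0,Q_\X(s)]=s$ for $s\in[P,1]$, so $Q_\X$ is strictly increasing there.
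\end{proof}

\begin{lemma}\label{le:nu}
The measures \eqref{eq:nu} have the following properties.
\begin{enumerate}
\item[(i)] All weights are positive, and $\int t^j\,d\nu_\tau(t)=1/(j+1)$ for $j=0,\dots,k$.
\item[(ii)] The mixture $\int_0^1\nu_\tau\,d\tau$ is Lebesgue measure on $[0,1]$.
\item[(iii)] The ranges of the $k+1$ nodes are disjoint open intervals. The range of $a_1$ is $(0,\xi_k)$, so all other nodes exceed $\xi_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (F1), $C_\tau$ is orthogonal for the weight $t^{\tau-1}(1-t)^{\kappa-\tau}$, and $D_\tau$ for the weight $t^{1-\tau}(1-t)^{\tau-\kappa}$. Their zeros are therefore smooth functions of $\tau$ with values in $(0,1)$, and $a_i'>0>b_i'$.

By (F2), both $y_1=C_\tau$ and $y_2=t^{1-\tau}(1-t)^{\tau-\kappa}D_\tau$ solve
\begin{equation}\label{eq:ode}
t(1-t)y''+\{\tau-(\kappa+1)t\}y'+m\ell\,y=0 .
\end{equation}
By Abel's formula, $y_1y_2'-y_1'y_2=c_\tau t^{-\tau}(1-t)^{\tau-\kappa-1}$ for a constant $c_\tau$. Division by $y_1y_2$ gives an identity of rational functions,
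\[
\frac{1-\tau}{t}+\frac{\tau-\kappa}{t-1}+\sum_i\frac1{t-b_i}-\sum_i\frac1{t-a_i}
=\frac{c_\tau}{t(1-t)C_\tau(t)D_\tau(t)} .
\]
The denominator on the right has degree $m+\ell+1=k+3$. Hence, in the expansion of the left side at infinity, the coefficient of $t^{-j-1}$ vanishes for $j\le k+1$. This says that
\[
\sum_i a_i(\tau)^j-\sum_i b_i(\tau)^j=\tau-\kappa,\qquad j=1,\dots,k+1 .
\]
Differentiating in $\tau$ gives $j\int t^{j-1}d\nu_\tau=1$, which proves (i).

Next we find the limits of the nodes. Let $Z(t)=\hyp(1-m,\ell+1;2;t)$. The defining series and Euler's transformation give
\[
\lim_{\tau\downarrow0}\tau C_\tau(t)=-m\ell\,tZ(t),\qquad D_0(t)=(1-t)^\kappa Z(t),\qquad C_1(t)=(1-t)^{1-\kappa}D_1(t).
\]
No degree drops in these limits, so the nodes converge to the zeros of the limiting polynomials. For a continuous function $f$ with antiderivative $\Psi$,
\[
\int_0^1\!\!\int f\,d\nu_\tau\,d\tau
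=\Big[\sum_i\Psi\{a_i(\tau)\}-\sum_i\Psi\{b_i(\tau)\}\Big]_{\tau=0}^{\tau=1}.
\]
At $\tau=1$ the zeros of $D_1$ cancel, leaving $(1-\kappa)\Psi(1)$. At $\tau=0$ the zeros of $Z$ cancel, leaving $\Psi(0)-\kappa\Psi(1)$. The difference is $\Psi(1)-\Psi(0)$, which proves (ii).

By a change of variables, each node contributes Lebesgue measure on its range to the mixture. The ranges are open intervals, so (ii) forces them to be disjoint. Finally, $a_1(0+)=0$, and $a_1(1-)$ is the smallest zero of $D_1$, which is $\xi_k$ by (F1).
\end{proof}

Write $w(\tau)=a_1'(\tau)$ for the mass at the smallest point of $\nu_\tau$.

\begin{lemma}\label{le:w}
For all $\tau\in(0,1)$, we have $w(\tau)\ge\lambda_k$.
\end{lemma}

\begin{proof}
Put $s_\tau=a_1(\tau)/\tau$. Since $C_\tau(t)=\prod_i(1-t/a_i)$,
\[
\frac1{a_1}\le\sum_i\frac1{a_i}=-C_\tau'(0)=\frac{m\ell}{\tau},
\]
so $s_\tau\ge\lambda_k$. As $w(\tau)=s_\tau+\tau\,ds_\tau/d\tau$, it suffices to show that $s_\tau$ is nondecreasing.

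The first zero of $y_\tau(s)=C_\tau(\tau s)$ is $s_\tau$. By \eqref{eq:ode},
\[
g_\tau y_\tau''+\{1-(\kappa+1)s\}y_\tau'+m\ell\,y_\tau=0,\qquad g_\tau(s)=s(1/\tau-s).
\]
Suppose that $\sigma<\tau$ and $s_\sigma>s_\tau$. On $(0,s_\tau]$ we then have $y_\sigma>0$, and $g_\sigma>g_\tau>0$ because $s_\tau<1/\tau$. Also $y_\tau''\ge0$ there, because $y_\tau$ is a product of decreasing linear factors that are nonnegative on this interval.

The function $h(s)=s^\sigma(1-\sigma s)^{\kappa+1-\sigma}$ satisfies $h'/h=\{1-(\kappa+1)s\}/g_\sigma$. The two differential equations give
\[
\big\{h\,(y_\tau'y_\sigma-y_\tau y_\sigma')\big\}'=h\,y_\sigma\Big(1-\frac{g_\tau}{g_\sigma}\Big)y_\tau''\ge0\quad\text{on }(0,s_\tau].
\]
The expression in braces vanishes at $0$. At $s_\tau$ it equals $h\,y_\tau'y_\sigma$, which is negative since $s_\tau$ is a simple first zero. This is a contradiction.
\end{proof}

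\begin{lemma}\label{le:smooth}
Suppose that $T$ is a uniformly distributed function of $\X$, and that $P<\gamma w(\gamma T)$ almost surely for some $\gamma\in(0,1)$. Then a strict $k$-flat monotone uniform residual exists.
\end{lemma}

\begin{proof}
\emph{Step 1: a common continuous component.} Let
\[
\mu^0_\X=\gamma\,\nu_{\gamma T}+\int_\gamma^1\nu_\tau\,d\tau .
\]
By Lemma \ref{le:nu}, these distributions have the uniform moments up to order $k$, and their mixture is uniform. Write $\mu^0_\X=\omega\delta_\alpha+\zeta_\X+\beta$. Here $\alpha=a_1(\gamma T)$ and $\omega=\gamma w(\gamma T)$, the measure $\zeta_\X$ consists of the other $k$ atoms, and $\beta$ is the integral term.

Put $J=(a_1(\gamma),\xi_k)$. By Lemma \ref{le:nu}(iii) and a change of variables, $\E(\omega\delta_\alpha)$ is Lebesgue measure on $(0,a_1(\gamma))$, and $\E\zeta_\X$ is Lebesgue measure on a finite union $\mathcal U$ of intervals in $(\xi_k,1)$. The measure $\beta$ is absolutely continuous, is carried by $(a_1(\gamma),1)$, and has density one on $J$.

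\emph{Step 2: removing the unwanted atoms.} Divide $(0,a_1(\gamma))$ and $\mathcal U$ into finitely many intervals of positive length at most $\varepsilon$. For each such interval $I\subset\mathcal U$, spread the mass $\zeta_\X(I)$ uniformly over $I$. This does not change the mixture.

For each interval $I\subset(0,a_1(\gamma))$, with endpoints $u<v$, put
\[
\Lambda(t)=u+\E\{P\,1(u<\alpha\le t)\},\qquad u\le t\le v .
\]
This function is continuous and nondecreasing, and $\Lambda(v)<v$ because $P<\omega$. On the event $\alpha\in I$, replace $\omega\delta_\alpha$ by
\[
P\,\delta_{\Lambda(\alpha)}+(\omega-P)\,\mathrm{Unif}(\Lambda(v),v).
\]
A finite atomless measure is mapped to Lebesgue measure by its own distribution function. So the first term contributes Lebesgue measure on $(u,\Lambda(v))$ to the mixture. The second contributes total mass $\E\{(\omega-P)1(\alpha\in I)\}=v-\Lambda(v)$, and hence Lebesgue measure on $(\Lambda(v),v)$.

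Call the resulting distribution $\mu^1_\X$. Its mixture is still uniform. It has exactly one atom, of mass $P$, at the smallest point of its support, and it has density one on $J$.

\emph{Step 3: restoring the moments.} No mass has moved by more than $\varepsilon$. The errors $e_j(\X)=1/(j+1)-\int t^jd\mu^1_\X$ therefore satisfy $|e_j(\X)|\le j\varepsilon$. They have mean zero because the mixture is uniform. The Gram matrix of $1,t,\dots,t^k$ on $J$ is invertible, so there are polynomials $\psi_j$ with $\int_Jt^i\psi_j(t)\,dt=1(i=j)$ for $0\le i,j\le k$. They do not depend on $\varepsilon$. Define
\[
\mu_\X(dt)=\mu^1_\X(dt)+1(t\in J)\sum_{j=1}^ke_j(\X)\psi_j(t)\,dt .
\]
Choose $\varepsilon$ so that $\varepsilon\sum_{j=1}^kj\sup_J|\psi_j|<1$. Then $\mu_\X$ is a probability distribution with the uniform moments up to order $k$. Its mixture is uniform, and its only atom is still the mass $P$ at its smallest point. Lemma \ref{le:q} completes the proof.
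\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(a) Flatness means that $\E\{q(R)|\X\}=\int_0^1q$ for every polynomial $q$ of degree at most $k$.

Take the rule of degree $k$ in (F3), which is Radau's for even $k$ and Lobatto's for odd $k$. Let $t_1,\dots,t_{m-1}$ be its interior nodes, and put
\[
q_1(t)=(1-t)^\kappa\prod_{i=1}^{m-1}(1-t/t_i)^2 .
\]
This polynomial has degree $k$ and is nonnegative on $[0,1]$. It equals one at $0$ and vanishes at the other nodes, so $\int_0^1q_1=\lambda_k$. Consequently $\lambda_k\ge Pq_1(A)$ almost surely. By \eqref{eq:basic}, the event $A\le t$ has positive probability for every $t>0$. Hence $\lambda_k\ge(\operatorname{ess\,inf}P)\min_{[0,t]}q_1$, and letting $t\downarrow0$ gives the first bound.

Next put
\[
q_2(t)=(1-t)^{1-\kappa}\,\frac{D_1(t)^2}{t-\xi_k}.
\]
This is a polynomial of degree $k$. Its integral is zero, since $D_1$ is orthogonal to $D_1/(t-\xi_k)$ for the weight $(1-t)^{1-\kappa}$. It is nonnegative on $[\xi_k,1]$. On the event $A>\xi_k$ we have $R>\xi_k$, and so
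\[
0=\E\{q_2(R)|\X\}\ge Pq_2(A)\ge0 .
\]
On that event $A$ is thus one of the finitely many zeros of $q_2$. Since $A$ has no atoms, $A\le\xi_k$ almost surely. Therefore $\bar p=\Pr(Y=0)\le\Pr(R\le\xi_k)=\xi_k$.

(b) If $P\le\lambda_k$, Lemmas \ref{le:nu} and \ref{le:w} allow us to apply Lemma \ref{le:q} with $\mu_\X=\nu_V$. The result is the $k$-flat residual \eqref{eq:res}.

If $P<\lambda_k$, let $\gamma_j=1-2^{-j}$ and divide the covariate space into the strata $\{\gamma_{j-1}\lambda_k\le P<\gamma_j\lambda_k\}$, $j\ge1$. Within a stratum of positive probability, $P$ has a continuous distribution. Let $T$ be its probability integral transform there. By Lemma \ref{le:w}, $P<\gamma_jw(\gamma_jT)$, so Lemma \ref{le:smooth} applies conditionally on the stratum. The residuals obtained in the strata combine into one that is uniform, strict and $k$-flat.

(c) Choose $\gamma<1$ with $a_1(\gamma)>p$. Let $T$ be uniform on $(0,1)$. Let $S$ be independent of $T$ and uniform on a subinterval of $(0,1)$ with midpoint $p/a_1(\gamma)$. Put
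\[
P=S\gamma w(\gamma T),\qquad \X=(\operatorname{logit}P,\,T),\qquad p_0(\x)=\operatorname{logit}^{-1}(x_1),
\]
and take any gamma regression for the positive part. Since $\lambda_k\le w\le1$, the variable $P$ lies in $(0,1)$ and has a bounded density. Its mean is $a_1(\gamma)\E S=p$. Now apply Lemma \ref{le:smooth}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:normal}]
The conditional second moment is at least $P\{\Phi^{-1}(A)\}^2$. By \eqref{eq:basic}, $A$ is below any given positive number with positive probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rho}]
(a) Using the representation $\max(U,P)$ and integrating by parts,
\[
\E(R^{\mathrm Y}|\X)=PH(P)+\int_P^1H(s)\,ds=1-\int_P^1s\,dH(s).
\]
The function $H$ is strictly increasing where $K>0$, and $K(P)>0$ almost surely. This gives the first claim. Since $\mathrm{Cov}\{1(P>s),V\}=K(s)\{1-K(s)\}/2$ and $dH=s\,dK+K\,ds$,
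\[
\rho_S(R^{\mathrm Y},P)=12\,\mathrm{Cov}(R^{\mathrm Y},V)=6\int_0^1s^2K(1-K)\,dK+6\int_0^1sK^2(1-K)\,ds .
\]
Integration by parts turns the last term into $-3\int s^2(2K-3K^2)\,dK$. The total is $\int 3s^2K^2\,dK=\E\{\max(P_1,P_2,P_3)^2\}$, which is at least $\E P^2\ge\bar p^{\,2}$.

(b) Put $L(v)=\int_0^vK^{-1}(u)\,du$. Let $W$ be the probability integral transform of $A$, which is uniform because $A$ has no atoms. Fix $v\in(0,1)$ and choose $t$ with $\Pr(A\le t)=v$. The event $B=\{A\le t\}$ agrees almost surely with $\{W\le v\}$. By \eqref{eq:basic},
\[
t\ge\E(P1_B)\ge L(v).
\]
The event $B$ contains $\{R\le t\}$, and the rest of $B$ has probability $v-t$. As $R$ is uniform,
\[
\E(R1_B)\le\int_0^ts\,ds+\int_{1-v+t}^1s\,ds .
\]
Rearranging gives
\[
\E\{(1/2-R)1(W\le v)\}\ge(1-v)(t-v/2)\ge(1-v)\{L(v)-v/2\}.
\]
The left side integrates over $v$ to $\mathrm{Cov}(R,W)$. Therefore
\[
\rho_S(R,A)\ge12\int_0^1(1-v)L(v)\,dv-1=6\int_0^1(1-v)^2K^{-1}(v)\,dv-1,
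\]
which is the stated bound.

For equality, put $c(v)=1-v+L(v)$. Let $R=L(V)$ when $Y=0$, and $R=c(V)$ when $Y>0$. We have $L'=K^{-1}$ and $-c'=1-K^{-1}$ almost everywhere, and $K^{-1}(V)=P$. So the zeros contribute Lebesgue measure on $(0,\bar p)$, and the positive outcomes contribute Lebesgue measure on $(\bar p,1)$. Thus $R$ is a monotone uniform residual. On $\{V\le v\}$ it fills exactly $(0,L(v))\cup(c(v),1)$, so every inequality above is an equality.

For a strict version, fix $N$. When $(j-1)/N<V\le j/N$ and $G(Y|\X)>0$, use instead
\[
R=c(j/N)+\big\{c((j-1)/N)-c(j/N)\big\}\,G(Y|\X),
\]
and use $L(V)$ when $G(Y|\X)=0$. This preserves uniformity and $A$, and almost surely changes $R$ by at most $1/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:eta}]
Let $M=\E(R|\X)$ and $c=\bar p-d$. The definition of $d$ gives $c=(1-d^2)/2$. On the event $Y=0$, which has probability $\bar p$, we have $M\ge A=R$. Since $R$ is uniform,
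\[
\E(M-c)^2\ge\E\{(R-c)_+^2\,1(Y=0)\}\ge\int_0^{\bar p}(s-c)_+^2\,ds=\frac{d^3}{3}.
\]
As $\E M-c=d^2/2$, it follows that $\mathrm{Var}(M)\ge d^3/3-d^4/4$. Division by $\mathrm{Var}(R)=1/12$ gives the bound.

For sharpness, we mix two families of distributions. The first consists of $\delta_s$ for $c<s<c+d$, with mixing measure $ds$. The second is indexed by $0<z<c$. With $u=(z^2+d^2)^{1/2}$, it consists of
\[
\frac{u}{u+z}\,\delta_{c-z}+\frac{z}{u+z}\,\delta_{c+u},\qquad\text{with mixing measure }(1+z/u)\,dz .
\]
Its lower atoms contribute Lebesgue measure on $(0,c)$. Since $(z/u)\,dz=du$ and $c^2+d^2=(1-c)^2$, its upper atoms contribute Lebesgue measure on $(c+d,1)$. The total mixing measure is therefore a probability, and the mixture is uniform. All members of the second family have mean $c$, so the variance of the means is $d^3/3-d^4/4$. The average mass at the smallest point is $c+d=\bar p$.

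Carry out this construction with $\bar p/(1-\varepsilon/2)$ in place of $\bar p$, for small $\varepsilon>0$. Let $\X$ consist of the mixing index and an independent variable $S$, uniform on $(1-\varepsilon,1)$. Let $P$ be $S$ times the mass at the smallest point, and take any continuous positive part. This model satisfies Assumption \ref{as} and has zero proportion $\bar p$. Lemma \ref{le:q} gives a monotone uniform residual with the constructed conditional distributions. Its variance ratio tends to $4d^3-3d^4$ as $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:fit}]
Fix $\varepsilon>0$. By symmetry, the fraction of indices $j$ with $|\hat p_0(\X_j)-p_0(\X_j)|>\varepsilon$ tends to zero in mean. By the Glivenko--Cantelli theorem, $\hat V_1$ then lies between $K\{p_0(\X_1)-2\varepsilon\}-o_p(1)$ and $K\{p_0(\X_1)+2\varepsilon\}+o_p(1)$. Since $K$ is continuous, $\hat V_1\to K\{p_0(\X_1)\}$ in probability.

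The nodes and weights of $\nu_\tau$ are continuous in $\tau$, and the nodes keep their order by Lemma \ref{le:nu}(iii). Hence $(\tau,s)\mapsto Q_\tau(s)$ is continuous on $(0,1)^2$ except where $s$ is a partial sum of the ordered weights. Given $\X$, the only atom of $F(Y|\X)$ is at $P<w(V)$. The pair $(V,F(Y|\X))$ is therefore almost surely a continuity point, and the continuous mapping theorem gives the result.
\end{proof}

\end{document}
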